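\documentclass[10pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[numbers]{natbib}
\usepackage{hyperref}
\allowdisplaybreaks

\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\theoremstyle{definition}
\newtheorem{ass}[thm]{Assumption}
\newtheorem{exm}[thm]{Example}
\newtheorem{rem}[thm]{Remark}

\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\Minf}{\mathcal{M}_l^{\infty}}
\newcommand{\Mc}{\mathcal{M}_l^{\rm c}}
\newcommand{\Mnc}{\mathcal{M}_l^{\rm nc}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\TV}{\mathrm{TV}}
\newcommand{\diam}{\mathrm{diam}}

\begin{document}

\title{How Long Can Model Collapse Be Postponed\\ in Structured Interactive Learning?}
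\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Generative models are increasingly trained on one another's outputs. Wu, Zhou and Su showed that, under least squares and regular M-estimation, a model collapses exactly when it lies downstream of a training loop that no stable data source feeds. This leaves open what happens in general model classes, and how much of the collapse is due to the estimator.

We determine the minimax risk of interactive learning on every fixed interaction graph. Under the standard conditions of minimax theory, the optimal squared Hellinger risk over $T$ rounds with $n$ samples per model is, up to constants, the risk of learning from clean data, plus $(\log T)/n$ if the graph has an unfed loop. The lower bound holds for all algorithms, including those that know the origin of each sample. The upper bound is attained by one rule that sees only the pooled data and always returns a member of the model class. Its guarantee is non-asymptotic and needs only a metric entropy bound, so the class may be nonparametric, non-convex and misspecified. Thus the graph decides whether collapse is unavoidable, but in a class of dimension $D$ the clean-data rate can be kept for $e^{\Theta(D)}$ rounds with no new real data. In linear regression the optimal risk is $(d+\log T)/n$, where least squares incurs $dT/n$.
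\end{abstract}

\tableofcontents

\section{Introduction}

A generative model trained today sees data produced by earlier models, and its own outputs will enter later training sets. Errors can build up along this feedback loop until the models no longer resemble the population they were meant to learn. This is known as \emph{model collapse} \citep{shumailov,alemohammad}. A general theory of it has to respect three features of the problem.

\paragraph{Model classes are large and non-convex.}
Modern generative families need not be smooth or identifiable. A mixture of two members is usually not a member, so training on pooled outputs is a misspecified problem even if the target belongs to the class.

\paragraph{Samples do not reveal their origin.}
A developer who collects data from the web cannot tell which samples are real. Nor does the developer have the models that produced the others.

\paragraph{The training rule is a choice.}
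The collapse of one estimator does not show that information about the target has to be lost. Another rule might preserve it much longer.

\subsection{Recursive training of a single model}

Most rigorous results follow a fixed estimator in a parametric family. Without real data, maximum likelihood degrades quickly \citep{shumailov,suresh}, and unbiased estimators need sample sizes that grow superlinearly in the number of generations \citep{xu}. Retaining real data restores stability under regularity conditions \citep{bertrand,gerstgrasser,dey,barzilai}. Without such conditions maximum likelihood can collapse even when all real data are kept \citep{barzilai}.

Some work goes beyond one estimator or one family. Wang, Niu and Li \citep{wang} obtain convergence rates for convex classes when fresh real data keep accumulating. Kanabar and Gastpar \citep{kanabar} prove minimax bounds for discrete distributions, for a learner that retains its past data and knows the fraction of real samples. Amin et al.\ \citep{amin} show that other algorithms can outperform empirical risk minimization under recursive contamination. The closest precursor of our logarithmic bound is due to Chazelle and Wang \citep{chazelle}. For a single chain of Bayesian learners, they show that logarithmically growing samples preserve a hypothesis from a finite set, while their result for a Gaussian chain uses $t^{1+o(1)}$ samples in round $t$. A similar logarithm is known for cascades of noisy channels \citep{niesen}.

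\subsection{Networks of interacting models}

Vu, Reeves and Wenger \citep{vu} analyze linear models that all learn from one another. Wu, Zhou and Su \citep{wu} allow an arbitrary directed interaction graph. They prove that a model collapses if and only if it can be reached from models that are cut off from every stable data source. Their theorems cover least squares, and regular M-estimators in the limit where the sample size tends to infinity before the number of rounds. Their experiments suggest that the dichotomy holds much more widely. Wei, Zhang and Zhang \citep{wei} give conditions for the local stability of population-level likelihood training on a weighted graph. All of these results concern a prescribed estimator in a smooth parametric family. We ask:
\begin{center}
\emph{For a given model class and interaction graph, what is the smallest error\\ that any learning algorithm can maintain for $T$ rounds?}
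\end{center}

\subsection{Main contributions}

\paragraph{One learning rule for all classes of finite metric dimension.}
We introduce the \emph{least-diversity rule}. It explains the data by a mixture of class members that are as similar to each other as possible, and returns one of them at random. In a class of metric dimension $D$, its squared Hellinger risk is $O(D/n)$ at all times for every model on the stable side of the dichotomy of \citep{wu}. For all other models the same bound holds during $e^{cD}$ rounds (Theorem \ref{thm:upper}). If the target is outside the class, its approximation error enters only once, up to a constant factor.

\paragraph{The minimax risk of interactive learning.}
We prove a matching lower bound for all algorithms. The two bounds give, informally,
\begin{equation*}
\text{minimax risk over $T$ rounds}\ \asymp\ \text{minimax risk with clean data}\ +\ \mathbf 1\{\text{some loop is unfed}\}\,\frac{\log T}{n},
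\end{equation*}
until the right side reaches the squared diameter of the class (Theorem \ref{thm:minimax}). So the topological condition of \citep{wu} is an information-theoretic one, whereas the linear growth of the risk is not. We also show that, under mild conditions, every model downstream of an unfed loop eventually collapses, for any algorithm that fits its training distribution (Theorem \ref{thm:downstream}).

\paragraph{Unrestricted interaction patterns.}
The constants above depend on the size of the graph. If the learners share a random seed, a simpler rule has sample size logarithmic in $T$ for any number of models and for adversarially chosen interactions, at a polynomial cost in the entropy (Theorem \ref{thm:seed}).

\medskip
These are results about statistical limits. Both rules search a net of the class exhaustively, and we make no claim of computational efficiency.

\subsection{Organization}
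Section \ref{sec:setup} sets up the problem. Section \ref{sec:upper} presents the least-diversity rule and its guarantee. Section \ref{sec:lower} gives the lower bounds, the minimax theorem and examples. Section \ref{sec:seed} treats unrestricted interactions. The theorems are proved in Appendix \ref{app:main} and the lemmas in Appendix \ref{app:lemmas}.

\subsection{Notation}
Distributions live on a standard Borel space and are identified with their densities with respect to a dominating measure. We write $H^2(p,q)=\int(\sqrt p-\sqrt q)^2\in[0,2]$ for the squared Hellinger distance, $\KL$ for the Kullback--Leibler divergence and $\TV$ for total variation. We use the standard facts that $\TV^2\le H^2\le\KL\le\chi^2$ and that $H^2$ is jointly convex \citep{tsybakov}. The Hellinger diameter of a class $\cF$ is $\diam(\cF)$. A point mass at $x$ is $\delta_x$. The letters $c,C$ denote positive constants that may change from line to line. They depend only on the number of models $K$ and on the constant $\alpha$ in Assumption \ref{ass:share}.

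\section{A minimax framework for interactive learning}\label{sec:setup}

We use the interaction model of \citep{wu}. Let $\cG=(\cM,\cE)$ be a directed graph with $K$ nodes, possibly with self-loops. An edge $(\nu,\mu)$ means that $\mu$ trains on outputs of $\nu$. The nodes without incoming edges form the set $\cM_u$ of stable sources, and the others form the set $\cM_l$, which we assume to be nonempty. Some nodes of $\cM_u$ may be \emph{natural} sources. Put
\begin{align*}
\Minf&=\{\mu\in\cM_l:\ \mu\text{ cannot be reached from }\cM_u\},\\
\Mc&=\{\mu\in\cM_l:\ \mu\in\Minf\text{ or $\mu$ can be reached from }\Minf\},\qquad \Mnc=\cM_l\setminus\Mc .
\end{align*}
The graph has an unfed loop exactly when $\Minf\neq\emptyset$. Every edge that ends in $\Minf$ also starts in $\Minf$.

Let $P$ be the target distribution, and let $\hat P_{t,\mu}$ be the model at node $\mu$ after round $t$.
\begin{itemize}
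\item[-] \textbf{Round $0$.} A natural source has $\hat P_{0,\mu}=P$. Every other node is trained on $n_{0,\mu}$ i.i.d.\ samples from $P$.
\item[-] \textbf{Round $t\ge1$.} Given the past, the nodes $\nu$ independently generate pools of i.i.d.\ samples from $\hat P_{t-1,\nu}$. Along each edge $(\nu,\mu)$, a prespecified set of $n_{t,\nu\to\mu}$ points of the pool of $\nu$ is sent to $\mu$. The sets sent to different nodes may overlap. Each $\mu\in\cM_l$ is trained afresh on the $n_{t,\mu}=\sum_\nu n_{t,\nu\to\mu}$ points it receives. Models in $\cM_u$ do not change.
\end{itemize}
For $\mu\in\cM_l$, let $W_t(\mu,\nu)=n_{t,\nu\to\mu}/n_{t,\mu}$, which is zero if $(\nu,\mu)\notin\cE$. Let $n_t$ be the smallest training set size in round $t$.

A \emph{learning scheme} specifies, for each training step $(t,\mu)$, a measurable map from the training set and auxiliary randomness to a distribution. The auxiliary randomness is drawn in advance from a law that does not depend on $P$, and it may be shared among the nodes. A general scheme may use the graph and the origin of each sample. As in \citep{wu}, information about $P$ passes from one round to the next only through samples.

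Fix a class $\cF$ of distributions. A scheme is \emph{proper} if its outputs lie in $\cF$. It is \emph{blind} if all steps use the same rule and this rule sees the data only through their empirical distribution. The risk of model $\mu$ in round $t$ is $\E H^2(\hat P_{t,\mu},P)$. Since this loss is bounded, we speak of collapse when the risk eventually reaches a level that does not vanish with the sample size.

\section{Results for general model classes}\label{sec:upper}

\subsection{Interactive learning with the least-diversity rule}\label{sec:rule}

In a single chain, drift can be slowed by restricting the output to a well-separated finite set, so that each learner identifies its predecessor exactly. On a graph this idea meets two obstacles. First, a learner sees a mixture of several models, whose components are in general not identifiable. Rounding the mixture can create a new model, and the drift can resume. Second, the usual oracle inequalities for misspecified estimation lose a constant factor, and this factor compounds over the rounds. The following rule overcomes both.

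Let $\cC\subseteq\cF$ be a finite set, called the \emph{codebook}. An \emph{ensemble} is a probability vector $\pi$ on $\cC$. It is \emph{$a$-thick} if all its nonzero entries are at least $a$. Its mixture and its \emph{diversity} are
\begin{equation*}
Q_\pi=\sum_{y\in\cC}\pi(y)\,y,\qquad I(\pi)=\sum_{y\in\cC}\pi(y)\,\KL(y\,\|\,Q_\pi).
\end{equation*}
Thus $I$ is the Jensen--Shannon divergence. Among ensembles with the same mixture, the least diverse is the one whose members have the largest average entropy, whenever these entropies are finite.

The rule has parameters $\alpha,\eta\in(0,1)$ and an integer $m$. A \emph{candidate} is an $(\alpha/2)$-thick ensemble whose entries are multiples of $1/m$. Given data $Z_1,\dots,Z_n$, say that $\pi'$ \emph{beats} $\pi$ if
\begin{equation}\label{eq:test}
\sum_{i=1}^n\frac{Q_{\pi'}(Z_i)-Q_\pi(Z_i)}{Q_{\pi'}(Z_i)+Q_\pi(Z_i)}\ \ge\ 0,
\end{equation}
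where $0/0=0$. Of any two candidates, equal or not, at least one beats the other. Define
\begin{equation}\label{eq:score}
S(\pi)=\max\Big\{I(\pi),\ \max_{\pi'\text{ beats }\pi}\big[\eta^{-1}H^2(Q_\pi,Q_{\pi'})-I(\pi')\big]\Big\},
\end{equation}
with the inner maximum taken over candidates. The \emph{least-diversity rule} has two steps:
\begin{enumerate}
\item Let $\hat\pi$ be a candidate that minimizes $S$, with ties broken in a fixed order.
\item Output one codeword drawn from $\hat\pi$, using fresh randomness.
\end{enumerate}
The rule is proper and blind, and it uses no shared randomness.

\begin{rem}
Selection by pairwise tests goes back to Le Cam \citep{lecam} and Birg\'e \citep{birge}, and \eqref{eq:test} is a relative of the tests in \citep{baraud}. Random rounding with the least possible spread is the principle of dual quantization in Euclidean space \citep{pages}. The aim of not moving away from any member of the class appears in \citep{bousquet}, for an improper estimator in total variation.
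\end{rem}

\subsection{Assumptions}

The first assumption is taken from \citep{wu}.

\begin{ass}\label{ass:share}
There is $\alpha\in(0,1)$ such that $W_t(\mu,\nu)\ge\alpha$ for all $t\ge1$ and $(\nu,\mu)\in\cE$.
\end{ass}

The second is a metric dimension condition of the kind used in \citep{birge}.

\begin{ass}\label{ass:code}
There are $r>0$ and $D\ge1$ such that distinct codewords are at Hellinger distance at least $r$, and
\begin{equation*}
\big|\{y\in\cC:H(x,y)\le s\}\big|\le\exp(Ds^2/r^2)\qquad\text{for all }x\in\cC,\ s>0.
\end{equation*}
\end{ass}

\begin{rem}
If $\cF$ is totally bounded, take for $\cC$ a maximal $r$-separated subset. Every member of $\cF$ is then within distance $r$ of $\cC$, and Assumption \ref{ass:code} holds with $D=1+\log|\cC|$. The best $D$ can be smaller, since the condition is local. The balance $nr^2\asymp D$ defines the classical Le Cam--Birg\'e rate for learning $\cF$ from clean data.
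\end{rem}

\subsection{Main results}

\begin{thm}\label{thm:upper}
There are $\eta,m,c_*,C_*$, depending only on $(K,\alpha)$, with the following property. Suppose that Assumptions \ref{ass:share} and \ref{ass:code} hold, that $n_tr^2\ge C_*D$ for all $t\ge0$, and that all training uses the least-diversity rule. Let $P$ be any distribution, and put $b=\min_{y\in\cC}H(P,y)$.
\begin{itemize}
\item[(a)] For $\mu\in\cM_u\cup\Mnc$,
\begin{equation*}
\sup_{t\ge0}\ \E H^2(\hat P_{t,\mu},P)\le C(b^2+r^2).
\end{equation*}
\item[(b)] For $\mu\in\Mc$ and $t\ge0$,
\begin{equation*}
\E H^2(\hat P_{t,\mu},P)\le C(b^2+r^2)+Cr^2\Big(\sum_{s=1}^te^{-c_*n_sr^2}\Big)^2 .
\end{equation*}
\end{itemize}
\end{thm}

\begin{proof}
See Appendix \ref{app:upper}.
\end{proof}

With $n_t=n$ and $r^2\asymp D/n$, every model in the graph has risk $O(b^2+D/n)$ up to time $e^{cD}$. If instead $n_t\ge C\{D+\log(t+1)\}/r^2$, the sum in (b) is bounded, and every model has risk $O(b^2+r^2)$ forever. The constants do not depend on the class. We have not optimized their dependence on $K$, which is at least exponential in our proof.

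The proof rests on two facts. First, in a suitably clipped Kullback--Leibler divergence, one training step multiplies the average distance to \emph{any} reference distribution by a factor arbitrarily close to one, up to an additive error. Any fixed share of stable data outweighs this factor. Second, inside an unfed loop, the random draw in step 2 drives the interacting models to agreement at a geometric rate, as in a voter model. They move a total distance $O(b+r)$ on the way. Once they agree, they are copied exactly, except with exponentially small probability.

\section{Results for arbitrary learning schemes}\label{sec:lower}

\subsection{Main results}

The sum in Theorem \ref{thm:upper}(b) has a counterpart that no scheme can avoid.

\begin{thm}\label{thm:lower}
Suppose that $\Minf\ne\emptyset$, and let $N_t=\sum_{\mu\in\Minf}n_{t,\mu}$. Let $P_0,P_1$ be distributions with $\rho=H(P_0,P_1)\in(0,1/2]$. If $\sum_{t=1}^Te^{-4N_t\rho^2}>4$, then every learning scheme satisfies
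\begin{equation*}
\max_{i\in\{0,1\}}\ \max_{t<T}\ \max_{\mu\in\Minf}\ \E_{P_i}H^2(\hat P_{t,\mu},P_i)\ \ge\ \frac{\rho^2}{36K}.
\end{equation*}
\end{thm}

\begin{proof}
See Appendix \ref{app:lower}.
\end{proof}

In particular, accuracy $\rho^2/(36K)$ cannot be beaten forever if $N_t\le(\log t)/(4\rho^2)$ for all large $t$. The logarithmic growth in Section \ref{sec:upper} is therefore of the right order.

Now let every training set have size $n$, and define the minimax risk of interactive learning by
\begin{equation*}
R_{n,T}=\inf_{\text{schemes}}\ \sup_{P\in\cF}\ \max_{t\le T}\ \max_{\mu\in\cM}\ \E_PH^2(\hat P_{t,\mu},P).
\end{equation*}
Let $R_n^*=\inf_{\hat P}\sup_{P\in\cF}\E_PH^2(\hat P,P)$ be the minimax risk with $n\ge0$ clean samples. To compare the two we assume that $\KL$ and $H^2$ are equivalent on $\cF$. This is the usual condition under which metric entropy determines $R_n^*$ \citep{yang}.

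\begin{thm}\label{thm:minimax}
Let Assumption \ref{ass:share} hold. Let $\cF$ be connected in the Hellinger metric, and suppose that $\KL(f\|g)\le B\,H^2(f,g)$ for some $B\ge1$ and all $f,g\in\cF$. Put
\begin{equation*}
\Lambda_{n,T}=\mathbf 1\{\Minf\ne\emptyset\}\,\min\Big\{\frac{\log T}{n},\ \diam(\cF)^2\Big\}.
\end{equation*}
Then, for all $n,T\ge1$,
\begin{equation*}
c\,\big(R_n^*+\Lambda_{n,T}\big)\ \le\ R_{n,T}\ \le\ C\,\big(R^*_{\lfloor cn/B\rfloor}+\Lambda_{n,T}\big).
\end{equation*}
The upper bound is attained by a proper blind scheme without shared randomness.
\end{thm}

\begin{proof}
See Appendix \ref{app:minimax}.
\end{proof}

The two sides have the same order whenever changing $n$ by a constant factor changes $R_n^*$ by a constant factor, as it does for all polynomial rates. On a fixed graph, knowing the origin of the samples then improves $R_{n,T}$ by at most a constant factor.

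Theorem \ref{thm:lower} locates the failure inside $\Minf$. Whether it spreads to the rest of $\Mc$ depends on the scheme, since a node that knows the origin of its samples can discard the bad ones. It does spread if the learners fit their training distributions. Call a scheme \emph{$\epsilon$-faithful} under $P$ if $\E_P\TV(\hat P_{0,\mu},P)\le\epsilon$ for all $\mu$, and
\begin{equation*}
\E_P\,\TV\Big(\hat P_{t,\mu},\ \sum_\nu W_t(\mu,\nu)\hat P_{t-1,\nu}\Big)\le\epsilon\qquad\text{for all }t\ge1,\ \mu\in\cM_l .
\end{equation*}
For a convex class this only asks that each learner estimate a member of the class. For example, if $\cF$ is convex and $\cC$ is a maximal $r$-separated subset, the rule of Theorem \ref{thm:upper} is $Cr$-faithful under every $P\in\cF$. This follows from \eqref{eq:nonexp} below, with $q$ the codeword nearest to the training distribution and $w=\delta_q$.

\begin{thm}\label{thm:downstream}
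Suppose that Assumption \ref{ass:share} holds, that the sample sizes are bounded in $t$, and that $\diam(\cF)<\sqrt2$. Consider a proper scheme that is $\epsilon$-faithful under $P_0$ and under $P_1$. Then every $\mu\in\Mc$ satisfies
\begin{equation*}
\liminf_{t\to\infty}\ \max_{i\in\{0,1\}}\E_{P_i}\TV(\hat P_{t,\mu},P_i)\ \ge\ \frac{\alpha^K}{2}\TV(P_0,P_1)-C\epsilon .
\end{equation*}
\end{thm}

\begin{proof}
See Appendix \ref{app:downstream}.
\end{proof}

\subsection{Examples}

\begin{exm}[Linear regression]
Let $x\sim\mathsf N(0,I_d)$ and $y\mid x\sim\mathsf N(\beta^\top x,1)$, with $\|\beta\|_2\le1$. For two parameters at distance $u\le2$ we have $\KL=u^2/2$ and $H^2=2-2(1+u^2/4)^{-1/2}\asymp u^2$. Also $R_n^*\asymp\min\{1,d/n\}$. On any graph with $\Minf\ne\emptyset$, Theorem \ref{thm:minimax} gives
\begin{equation*}
R_{n,T}\asymp\min\Big\{1,\frac{d+\log T}{n}\Big\}.
\end{equation*}
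By comparison, least squares on a single self-loop has $\E\|\hat\beta_T-\beta\|_2^2=(T+1)d/(n-d-1)$ for $n>d+1$.
\end{exm}

\begin{exm}[Smooth densities]
Let $\cF$ consist of the densities on $[0,1]^d$ that take values in $[1/2,2]$ and lie in a fixed, sufficiently large H\"older ball of smoothness $s$. This class is convex, has $B\le9$ and $\diam(\cF)<\sqrt2$, and satisfies $R_n^*\asymp n^{-2s/(2s+d)}$ \citep{yang}. Models in $\Mnc$ can keep this rate forever. If $\Minf\ne\emptyset$, the whole graph can keep it if and only if $\log T=O(n^{d/(2s+d)})$. At fixed sample size, every model in $\Mc$ eventually has worst-case error of constant order, under any proper scheme that is $\epsilon$-faithful with small $\epsilon$.
\end{exm}

\begin{exm}[Neural generative models]
Let $\cF=\{P_\theta:\theta\in\R^p,\ \|\theta\|_2\le1\}$, and assume only that $H(P_\theta,P_{\theta'})\le A\|\theta-\theta'\|_2$. This covers autoregressive softmax models of fixed length whose logits are Lipschitz in the weights. A maximal $r$-separated set has at most $(1+2A/r)^p$ elements. By Theorem \ref{thm:upper}, for every target $P$, every node $\mu$ and all $t\le T$,
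\begin{equation*}
\E H^2(\hat P_{t,\mu},P)\le C\Big\{\inf_\theta H^2(P,P_\theta)+\frac{p\log(2+An)+\log T}{n}\Big\}.
\end{equation*}
\end{exm}

\section{Results for unrestricted interaction patterns}\label{sec:seed}

We now drop the graph and Assumption \ref{ass:share}. Data arrive as a stream $Z_1,Z_2,\dots$, and model $j$ is trained on $\{Z_i:i\in\mathcal I_j\}$, where the finite sets $\mathcal I_j$ are fixed in advance. Given the past, the law of $Z_i$ is a mixture of $P$ and the models $j$ with $\max\mathcal I_j<i$. An adversary who sees the whole past, including the learners' seed, chooses the mixture weights. This setting includes the accumulation and reuse of old data.

Let $\cC\subseteq\cF$ have $M\ge2$ elements. Following Yatracos \citep{yatracos}, let $\|\cdot\|$ be the seminorm given by the largest absolute mass of the sets $\{z:y(z)>y'(z)\}$, for $y,y'\in\cC$. Fix $\epsilon,\gamma\in(0,1)$ and put $\sigma=\epsilon/\log(M/\gamma)$. The seed consists of independent exponential variables $(G_y)_{y\in\cC}$ with mean $\sigma$, drawn once and used by all learners. If $\hat Q_j$ is the empirical distribution of its training set, learner $j$ returns
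\begin{equation*}
\hat P_j\in\arg\max_{y\in\cC}\big\{G_y-\|\hat Q_j-y\|\big\}.
\end{equation*}
The exponential shifts come from the graph decomposition of Miller, Peng and Xu \citep{miller}, and the shared seed from replicable learning \citep{impagliazzo}.

\begin{thm}\label{thm:seed}
For every $P$, with probability at least $1-2\gamma-2M^2\sum_j\exp(-|\mathcal I_j|\gamma^2\sigma^2/2)$, all the models $\hat P_j$ are equal and satisfy
\begin{equation*}
\TV(\hat P_j,P)\le3\min_{y\in\cC}\TV(y,P)+\epsilon .
\end{equation*}
\end{thm}

\begin{proof}
See Appendix \ref{app:seed}.
\end{proof}

For $T$ models in total, training sets of size $2(\gamma\epsilon)^{-2}\log^2(M/\gamma)\log(2M^2T/\gamma)$ therefore give failure probability at most $3\gamma$. We do not know the optimal dependence on $\log M$ in this setting.

\appendix

\section{Proofs of the main results}\label{app:main}

\subsection{Proof of Theorem \ref{thm:upper}}\label{app:upper}

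We use four lemmas, all proved in Appendix \ref{app:lemmas}. The first collects elementary properties of diversity. Part (i) is the classical compensation identity.

\begin{lem}\label{lem:div}
Let $\pi$ be an $a$-thick ensemble.
\begin{itemize}
\item[(i)] $\sum_y\pi(y)\KL(y\|q)=\KL(Q_\pi\|q)+I(\pi)$ for every distribution $q$.
\item[(ii)] $H^2(y,Q_\pi)\le I(\pi)/a$ for every atom $y$ of $\pi$, and $I(\pi)\le(4/a)\sum_{y,y'}\pi(y)\pi(y')H^2(y,y')$.
\item[(iii)] Under Assumption \ref{ass:code}, $I(\pi)\ge ar^2/2$ unless $\pi$ is a point mass.
\end{itemize}
\end{lem}

The term $I(\pi)$ in (i) does not depend on $q$. So among ensembles with the same mixture, the least diverse is closest on average to every $q$ at once. The divergence $\KL$ may be infinite on a general class. The next lemma replaces it by a divergence that is equivalent to $H^2$ and nearly satisfies the same identity.

\begin{lem}\label{lem:clip}
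Let $a,\kappa\in(0,1)$ and $L=1+(1+1/\kappa)\log(1/a)$. There is a divergence $V$ such that, for all distributions $p,p',q$:
\begin{itemize}
\item[(i)] $H^2(p,q)\le V(p,q)\le\min\{\KL(p\|q),\,(L+2)H^2(p,q)\}$, and
\begin{equation*}
\sqrt{V(p',q)}\le\sqrt{V(p,q)}+\sqrt{L+2}\,H(p,p');
\end{equation*}
\item[(ii)] $\sum_y\pi(y)V(y,q)\le V(Q_\pi,q)+I(\pi)$ for every ensemble $\pi$;
\item[(iii)] $\sum_y\pi(y)V(y,q)\ge(1-\kappa)V(Q_\pi,q)+I(\pi)$ for every $a$-thick ensemble $\pi$.
\end{itemize}
\end{lem}

The third lemma is the statistical guarantee. It does not assert that the components of the data are recovered.

\begin{lem}\label{lem:est}
Let $\eta\in(0,1/9]$ and $m=\lceil200/(\alpha^2\eta)\rceil$, and let Assumption \ref{ass:code} hold. There are $c_*,C_*$, depending only on $(\alpha,\eta)$, such that the following is true. Let $Z_1,\dots,Z_n$ be independent, let $Q$ be the average of their laws, and suppose that $nr^2\ge C_*D$. For an $\alpha$-thick ensemble $w$, put $\beta=H(Q,Q_w)$ and
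\begin{equation*}
\xi=\max\big\{0,\ I(\hat\pi)-(1+9\eta)I(w),\ H^2(Q_{\hat\pi},Q_w)-9\eta I(w)\big\}.
\end{equation*}
Then $\E\xi\le C_*(r^2+\beta^2)$. If $\beta=0$, then $\E\xi\le r^2e^{-2c_*nr^2}$.
\end{lem}

The last lemma shows that changing one component of a mixture moves the mixture, even though the other components can partly mask the change.

\begin{lem}\label{lem:move}
Let $a,\kappa\in(0,1)$, and let $x,x',y,y',q$ be densities with $|x-x'|\ge a|y-y'|$ pointwise. Then
\begin{equation*}
\sqrt\kappa\,H^2(y,y')\le\frac{36}{a^2}\big\{H^2(x,q)+H^2(x',q)+\kappa H^2(y,q)\big\}.
\end{equation*}
\end{lem}

\paragraph{Step 1: graph structure and constants.}
A \emph{root} is a strongly connected component of $\cG$ that no edge enters from outside. Every node can be reached from a root in fewer than $K$ steps. A root is either a single node of $\cM_u$, or it contains an edge. In the second case we call it a \emph{loop}, and it is a subset of $\Minf$.

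A loop splits into cyclic classes $U_i$, indexed modulo its period, such that edges lead from $U_i$ to $U_{i+1}$. For every sufficiently large $\tau$ and every $i$, each node of $U_i$ is joined to each node of $U_{i+\tau}$ by a walk of length exactly $\tau$ \citep[Chapter 1]{seneta}. There are finitely many graphs on $K$ nodes, so we can fix such a $\tau\ge1$ that depends only on $K$. Set
\begin{equation*}
a=\alpha^\tau,\qquad c_0=\frac{\alpha a^2}{1152},\qquad C_1=\frac{288\,\tau}{\alpha a^2}.
\end{equation*}
Choose $\kappa\in(0,1/4]$ so small that
\begin{equation}\label{eq:kappa}
(1+4\kappa)^K(1-\alpha^K)<1,\qquad \vartheta^2:=\frac{(1+4\kappa)^\tau}{1+c_0\sqrt\kappa/C_1}<1 .
\end{equation}
This is possible because $\kappa=o(\sqrt\kappa)$ as $\kappa\to0$. Take $L$ and $V$ from Lemma \ref{lem:clip}, put $\eta=\kappa^2/(18(L+2))$, and take $m,c_*,C_*$ from Lemma \ref{lem:est}. All of these depend only on $(K,\alpha)$.

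\paragraph{Step 2: one training step.}
In the setting of Lemma \ref{lem:est}, since $9\eta\le\kappa$,
\begin{equation}\label{eq:basic}
I(\hat\pi)\le(1+\kappa)I(w)+\xi,\qquad H^2(Q_{\hat\pi},Q_w)\le9\eta I(w)+\xi .
\end{equation}
By Lemma \ref{lem:clip}(i), for every $q$,
\begin{equation*}
V(Q_{\hat\pi},q)\le(1+\kappa)V(Q_w,q)+(1+1/\kappa)(L+2)H^2(Q_{\hat\pi},Q_w).
\end{equation*}
Our choice of $\eta$ gives $9\eta(1+1/\kappa)(L+2)\le\kappa$. Hence Lemma \ref{lem:clip}(ii) yields
\begin{equation}\label{eq:onestep}
\sum_y\hat\pi(y)V(y,q)\le(1+\kappa)V(Q_w,q)+I(\hat\pi)+\kappa I(w)+C\xi .
\end{equation}
By \eqref{eq:basic}, the right side is at most $(1+2\kappa)\{V(Q_w,q)+I(w)\}+C\xi$. The ensemble $w$ is $a$-thick, and $(1+2\kappa)/(1-\kappa)\le1+4\kappa$. So Lemma \ref{lem:clip}(iii) gives
\begin{equation}\label{eq:nonexp}
\sum_y\hat\pi(y)V(y,q)\le(1+4\kappa)\sum_yw(y)V(y,q)+C\xi\qquad\text{for every }q .
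\end{equation}

Let $P^\circ$ be a codeword with $H(P,P^\circ)=b$. Put $x_{t,\mu}=P^\circ$ if $\mu$ is a natural source, and $x_{t,\mu}=\hat P_{t,\mu}$ otherwise. For $t\ge1$ and $\mu\in\cM_l$, we apply Lemma \ref{lem:est} conditionally on the earlier rounds, with
\begin{equation*}
w_{t,\mu}=\sum_\nu W_t(\mu,\nu)\,\delta_{x_{t-1,\nu}} .
\end{equation*}
Denote the resulting objects by $\hat\pi_{t,\mu}$ and $\xi_{t,\mu}$. Convexity of $H^2$ gives $\beta\le b$, and $\beta=0$ if $\mu$ belongs to a loop. In round $0$ we use $w=\delta_{P^\circ}$, for which $\beta=b$. Let $e_t(\mu)=\E V(x_{t,\mu},P^\circ)$. Then \eqref{eq:nonexp} shows that $e_0(\mu)\le C(b^2+r^2)$ for all $\mu$, and that
\begin{equation}\label{eq:rec}
e_t(\mu)\le(1+4\kappa)\sum_\nu W_t(\mu,\nu)\,e_{t-1}(\nu)+C(b^2+r^2)\qquad(t\ge1,\ \mu\in\cM_l).
\end{equation}

\paragraph{Step 3: diversity inside a loop.}
Fix a loop and an index $i$, and write $A_t=U_{i+t}$. All in-neighbors of nodes in $A_t$ lie in $A_{t-1}$. There are probability vectors $p_t$ on $A_t$, for $t\ge0$, with
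\begin{equation*}
p_{t-1}(\nu)=\sum_{\mu\in A_t}p_t(\mu)W_t(\mu,\nu).
\end{equation*}
To construct them, solve this recursion backward from an arbitrary vector at time $T$, and take a diagonal subsequence as $T\to\infty$. Such weights are a standard tool for consensus dynamics \citep{touri}. Applying the recursion $\tau$ times shows that $p_t(\nu)\ge\alpha^\tau=a$ for all $\nu\in A_t$. With sums over $\mu\in A_t$, define
\begin{gather*}
\bar x_t=\sum_\mu p_t(\mu)x_{t,\mu},\qquad J_t=\sum_\mu p_t(\mu)\KL(x_{t,\mu}\|\bar x_t),\\
I_t=\sum_\mu p_t(\mu)I(w_{t,\mu}),\qquad \hat I_t=\sum_\mu p_t(\mu)I(\hat\pi_{t,\mu}),\qquad \xi_t=\sum_\mu p_t(\mu)\xi_{t,\mu}.
\end{gather*}
Thus $J_t$ is the diversity of the $a$-thick ensemble $\sum_\mu p_t(\mu)\delta_{x_{t,\mu}}$. Put $j_t=\E J_t$ and $z_t=\E\xi_t$. Since $\beta=0$ in a loop, $z_t\le r^2e^{-2c_*n_tr^2}$. We claim that
\begin{equation}\label{eq:drift}
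j_t\le(1+4\kappa)j_{t-1}-c_0\sqrt\kappa\,\E I_t+Cz_t\qquad(t\ge1).
\end{equation}

Let $q=\bar x_{t-1}$. Let $\E'$ denote expectation given the earlier rounds and all data of round $t$. Under $\E'$ the outputs $x_{t,\mu}$ are independent with laws $\hat\pi_{t,\mu}$, even if the training sets overlap. Put $G=\sum_\mu p_t(\mu)\E'V(x_{t,\mu},q)$. Lemma \ref{lem:div}(i) and the recursion for $p_t$ give
\begin{equation}\label{eq:split}
J_{t-1}=\sum_\mu p_t(\mu)\KL(Q_{w_{t,\mu}}\|q)+I_t .
\end{equation}
In particular $I_t\le J_{t-1}$. Average \eqref{eq:onestep} over $\mu$, and use $V\le\KL$ and \eqref{eq:split}. This gives
\begin{equation*}
G\le(1+\kappa)(J_{t-1}-I_t)+\hat I_t+\kappa I_t+C\xi_t=(1+\kappa)J_{t-1}-I_t+\hat I_t+C\xi_t .
\end{equation*}
Since $\hat I_t\le(1+\kappa)I_t+\xi_t$ and $I_t\le J_{t-1}$, it follows that
\begin{equation}\label{eq:G}
G-\lambda\hat I_t\le(1+2\kappa)J_{t-1}-\lambda I_t+C\xi_t\qquad\text{for all }\lambda\in[0,1].
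\end{equation}
On the other hand, parts (iii) and (i) of Lemma \ref{lem:clip}, applied to the ensemble of new outputs, give
\begin{equation}\label{eq:recenter}
\E'J_t\le G-\tfrac12\,\E'H^2(\bar x_t,q).
\end{equation}

To bound the last term, fix $\mu\in A_t$. Replace $y=x_{t,\mu}$ by an independent draw $y'$ from $\hat\pi_{t,\mu}$, and let $\bar x_t'$ be the resulting mixture. It has the same conditional law as $\bar x_t$, and $|\bar x_t-\bar x_t'|\ge a|y-y'|$. Lemma \ref{lem:div}(ii) gives $\E'H^2(y,y')\ge(\alpha/8)I(\hat\pi_{t,\mu})$. By Lemma \ref{lem:move} and $H^2\le V$,
\begin{equation*}
\frac{\alpha a^2}{288}\sqrt\kappa\,I(\hat\pi_{t,\mu})\le2\,\E'H^2(\bar x_t,q)+\kappa\,\E'V(x_{t,\mu},q).
\end{equation*}
Averaging over $\mu$ and dividing by four, we get $\frac12\E'H^2(\bar x_t,q)\ge c_0\sqrt\kappa\,\hat I_t-\kappa G$. Together with \eqref{eq:recenter}, this gives
\begin{equation*}
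\E'J_t\le\big(G-c_0\sqrt\kappa\,\hat I_t\big)+\kappa G .
\end{equation*}
Apply \eqref{eq:G} to the first term with $\lambda=c_0\sqrt\kappa$, and to the second with $\lambda=0$. Since $(1+\kappa)(1+2\kappa)\le1+4\kappa$, taking expectations proves \eqref{eq:drift}.

\paragraph{Step 4: total movement inside a loop.}
Let $\Delta_t$ be the largest value of $H(x_{t,\mu},x_{t-1,\nu})$ over edges $(\nu,\mu)$ with $\mu\in A_t$. For such an edge, $x_{t,\mu}$ is an atom of $\hat\pi=\hat\pi_{t,\mu}$ and $x_{t-1,\nu}$ is an atom of $w=w_{t,\mu}$. By Lemma \ref{lem:div}(ii) and \eqref{eq:basic},
\begin{equation*}
H^2(x_{t,\mu},x_{t-1,\nu})\le3\Big\{\frac2\alpha I(\hat\pi)+H^2(Q_{\hat\pi},Q_w)+\frac1\alpha I(w)\Big\}\le\frac{18}{\alpha}\{I(w)+\xi_{t,\mu}\}.
\end{equation*}
Since $p_t(\mu)\ge a$, we obtain
\begin{equation}\label{eq:Delta}
\Delta_t^2\le\frac{18}{\alpha a}(I_t+\xi_t).
\end{equation}

Let $t\ge\tau$, and let $\sum'$ denote a sum over $t-\tau<s\le t$. Any fixed node of $A_{t-\tau}$ is joined to every node of $A_t$ by a walk of length $\tau$. Therefore any two of the models $x_{t,\mu}$, $\mu\in A_t$, are within distance $2\sum'\Delta_s$. By Lemma \ref{lem:div}(ii), the Cauchy--Schwarz inequality and \eqref{eq:Delta},
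\begin{equation*}
J_t\le\frac{16\tau}{a}{\sum}'\Delta_s^2\le C_1{\sum}'(I_s+\xi_s).
\end{equation*}
Hence $\sum'\E I_s\ge j_t/C_1-\sum'z_s$. Iterating \eqref{eq:drift} over the same $\tau$ rounds gives
\begin{equation*}
j_t\le(1+4\kappa)^\tau j_{t-\tau}-c_0\sqrt\kappa\,{\sum}'\E I_s+C{\sum}'z_s .
\end{equation*}
With $\vartheta\in(0,1)$ from \eqref{eq:kappa}, the last two bounds imply $j_t\le\vartheta^2j_{t-\tau}+C\sum'z_s$. For $t<\tau$, \eqref{eq:drift} gives $j_t\le C(j_0+\sum_{s\le t}z_s)$. Take square roots, sum over time, and move the term with the factor $\vartheta$ to the left. All terms are finite because $J_t\le\log(1/a)$, so
\begin{equation}\label{eq:sum}
\sum_{s=0}^t\sqrt{j_s}\le C\Big(\sqrt{j_0}+\sum_{s=1}^t\sqrt{z_s}\Big)\qquad\text{for all }t.
\end{equation}
Lemma \ref{lem:div}(ii) and the bound on $e_0$ give $j_0\le C(b^2+r^2)$.

For $\mu\in A_t$, follow a fixed walk of length $t$ backward to a node $\nu\in A_0$. Then $H(x_{t,\mu},P^\circ)\le H(x_{0,\nu},P^\circ)+\sum_{s=1}^t\Delta_s$. By \eqref{eq:Delta} and $I_s\le J_{s-1}$, we have $\E\Delta_s^2\le C(j_{s-1}+z_s)$. Minkowski's inequality, \eqref{eq:sum} and $V\le(L+2)H^2$ now give
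\begin{equation}\label{eq:loop}
e_t(\mu)\le C\,\Gamma_t,\qquad\text{where}\quad\Gamma_t=b^2+r^2+r^2\Big(\sum_{s=1}^te^{-c_*n_sr^2}\Big)^2 .
\end{equation}
The index $i$ was arbitrary, so \eqref{eq:loop} holds for every node of every loop and for every $t$.

\paragraph{Step 5: the remaining nodes.}
Start a backward random walk at $(t,\mu)$. From $(s,\mu')$ it moves to $(s-1,\nu)$ with probability $W_s(\mu',\nu)$. It stops when it is in a root or at time $0$. Let $\zeta$ be the number of steps and $Y$ the final node. From any position, the walk stops within $K$ steps with probability at least $\alpha^K$. Thus $\P(\zeta>kK)\le(1-\alpha^K)^k$, and \eqref{eq:kappa} gives $\E(1+4\kappa)^\zeta\le C$. Unrolling \eqref{eq:rec} along the walk yields
\begin{equation*}
e_t(\mu)\le\E\big[(1+4\kappa)^\zeta e_{t-\zeta}(Y)\big]+C(b^2+r^2)\,\E\sum_{k=0}^{\zeta-1}(1+4\kappa)^k .
\end{equation*}
The last expectation is at most $\E(1+4\kappa)^\zeta/(4\kappa)\le C$. If the walk stops at time $0$ or in $\cM_u$, then $e_{t-\zeta}(Y)\le C(b^2+r^2)$. Otherwise it stops in a loop, and $e_{t-\zeta}(Y)\le C\Gamma_t$ by \eqref{eq:loop}. The latter can happen only if $\mu\in\Mc$. Since $\E H^2(\hat P_{t,\mu},P)\le2e_t(\mu)+2b^2$, both parts of the theorem follow. \qed

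\subsection{Proof of Theorem \ref{thm:lower}}\label{app:lower}

We use a coupling of Doeblin's type. The nodes of $\Minf$ receive data only from one another, so they evolve autonomously after round $0$. Run them under $P_0$ and under $P_1$ with the same auxiliary randomness. In each round $t\ge1$, couple their data maximally given the past. If the data coincide in some round, then the models coincide in that round and in all later ones.

Suppose that the conclusion fails. For $1\le t\le T$, let $F_t$ be the event that, in both runs, every model of $\Minf$ at time $t-1$ is within distance $\rho/3$ of its target. Markov's inequality and a union bound give $\P(F_t)\ge1-2K\cdot9/(36K)=1/2$. On $F_t$, corresponding models in the two runs are distinct and at distance at most $5\rho/3$. Their affinity $\int\sqrt{pq}=1-H^2(p,q)/2$ is therefore at least $1-25\rho^2/18\ge e^{-2\rho^2}$, where we used $\rho\le1/2$.

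The data used by $\Minf$ in round $t$ consist of at most $N_t$ conditionally independent pool points. Affinity is multiplicative over products, and $\int\min(p,q)\ge\frac12(\int\sqrt{pq})^2$. So on $F_t$ the data coincide with conditional probability at least $\frac12e^{-4N_t\rho^2}$. Let $F_t'$ be the event that $F_t$ occurs and the data of round $t$ coincide. It excludes $F_s$ for all $s>t$, so the events $F'_t$ are disjoint. Hence $1\ge\sum_{t\le T}\P(F_t')\ge\frac14\sum_{t\le T}e^{-4N_t\rho^2}$, which contradicts the hypothesis. \qed

\subsection{Proof of Theorem \ref{thm:minimax}}\label{app:minimax}

Write $h=\diam(\cF)$. We may assume that $h>0$.

\paragraph{Lower bound.}
Round $0$ shows that $R_{n,T}\ge R_n^*$. By connectedness, every $\rho\in(0,h/2]$ is the distance between two members of $\cF$. For $\rho^2=\frac14\min\{h^2,1/n\}$, their $n$-fold products have affinity at least $7/8$. Le Cam's two-point bound then gives
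\begin{equation}\label{eq:twopoint}
R_n^*\ge c\min\{h^2,1/n\}.
\end{equation}
This settles the case $T<25$. If $T\ge25$ and $\Minf\ne\emptyset$, take $\rho^2=\min\{h^2/8,\,(\log T)/(8Kn)\}\le1/4$. Since $N_t\le Kn$, the sum in Theorem \ref{thm:lower} is at least $\sqrt T>4$. That theorem gives $R_{n,T}\ge c\Lambda_{n,T}$.

\paragraph{Upper bound.}
We may assume that $C_*\ge1$. Put
\begin{equation*}
n'=\Big\lfloor\frac{n}{4C_*B}\Big\rfloor,\qquad r^2=9R^*_{n'}+\frac{4C_*}{n}+\mathbf 1\{\Minf\ne\emptyset\}\frac{\log T}{c_*n}.
\end{equation*}
Some estimator based on $n'$ clean samples has risk at most $r^2/8$ throughout $\cF$. Its error is below $r/2$ with probability at least $1/2$. Let $A\subseteq\cF$ be a finite $r$-separated set within distance $s\ge r$ of some $x\in\cF$. The estimator identifies a uniformly chosen member of $A$ with probability at least $1/2$. The mutual information between this member and the sample is at most $n'\max_{y\in A}\KL(y\|x)\le n'Bs^2$. By Fano's inequality,
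\begin{equation*}
\log|A|\le2n'Bs^2+2\le Ds^2/r^2,\qquad\text{where }D=2n'Br^2+2 .
\end{equation*}
Taking $s\ge\sqrt2$ shows that $\cF$ has a finite maximal $r$-separated subset $\cC$. It satisfies Assumption \ref{ass:code}, because a ball of radius $s<r$ around a codeword contains no other codeword. Moreover $C_*D\le nr^2$, and $b\le r$ for all $P\in\cF$. If $\Minf\ne\emptyset$, then $Te^{-c_*nr^2}\le1$. Theorem \ref{thm:upper} therefore bounds all risks up to time $T$ by $Cr^2$.

A rule that always returns one fixed member of $\cF$ has risk at most $h^2$. Using the better of the two rules, together with \eqref{eq:twopoint} and $R_n^*\le R^*_{n'}$, we get $R_{n,T}\le C\min\{r^2,h^2\}\le C(R^*_{n'}+\Lambda_{n,T})$. \qed

\subsection{Proof of Theorem \ref{thm:downstream}}\label{app:downstream}

Let $d=\TV(P_0,P_1)$, and let $d_t(\mu)=\TV(\E_{P_0}\hat P_{t,\mu},\,\E_{P_1}\hat P_{t,\mu})$ be the distance between the two mean measures. Faithfulness and convexity give $d_t(\mu)\le d+2\epsilon$ on $\cM_u$, and
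\begin{equation*}
d_t(\mu)\le\sum_\nu W_t(\mu,\nu)\,d_{t-1}(\nu)+2\epsilon\qquad(\mu\in\cM_l).
\end{equation*}
Affinities within $\cF$ are bounded away from zero, and the sample sizes are bounded. So the coupling of Appendix \ref{app:lower} succeeds in each round with conditional probability bounded away from zero. It follows that $d_t(\nu)\to0$ for all $\nu\in\Minf$.

Run the backward walk of Appendix \ref{app:upper} from $(t,\mu)$, now stopped in $\cM_u\cup\Minf$ or at time $0$. Its length has a geometric tail uniformly in $t$, and mean at most $K/\alpha^K$. For $\mu\in\Mc$ and $t\ge K$, it stops in $\Minf$ with probability at least $\alpha^K$. Unrolling the recursion and letting $t\to\infty$ gives
\begin{equation*}
\limsup_{t\to\infty}d_t(\mu)\le(1-\alpha^K)(d+2\epsilon)+2\epsilon K/\alpha^K .
\end{equation*}
The claim follows because $d\le d_t(\mu)+2\max_i\E_{P_i}\TV(\hat P_{t,\mu},P_i)$. \qed

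\subsection{Proof of Theorem \ref{thm:seed}}\label{app:seed}

Write $s_y(Q)=G_y-\|Q-y\|$, and let $x$ maximize $s_y(P)$ over $y$. Put $g=\gamma\sigma$. For every real $u$ we have $\P(G_y\ge u+g)\ge e^{-\gamma}\P(G_y\ge u)$. Conditioning on the other shifts and summing over $y$ gives
\begin{equation*}
\P\Big(s_x(P)\ge g+\max_{y\ne x}s_y(P)\Big)\ge e^{-\gamma}\sum_y\P\Big(s_y(P)\ge\max_{y'\ne y}s_{y'}(P)\Big)\ge1-\gamma .
\end{equation*}
Also $\P(\max_yG_y>\epsilon)\le Me^{-\epsilon/\sigma}=\gamma$. Let $Q_j$ be the average, over $i\in\mathcal I_j$, of the conditional law of $Z_i$ given its past. The Azuma--Hoeffding inequality and a union bound over at most $M^2$ sets give
\begin{equation*}
\P\big(\|\hat Q_j-Q_j\|\ge g/2\big)\le2M^2\exp(-|\mathcal I_j|g^2/2).
\end{equation*}
Work outside all of these exceptional events.

If $Q$ is a mixture of $P$ and $x$, then $\|Q-x\|=\|P-x\|-\|P-Q\|$, while $\|Q-y\|\ge\|P-y\|-\|P-Q\|$ for every $y$. So $x$ still leads by at least $g$ at $Q$. Now argue by induction on $\max\mathcal I_j$. If all earlier models equal $x$, then $Q_j$ is a mixture of $P$ and $x$. Since $\|\hat Q_j-Q_j\|<g/2$, we get $\hat P_j=x$.

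Finally, for any $y\in\cC$ we have $\TV(x,y)=\|x-y\|$, and $s_x(P)\ge s_y(P)$ gives $\|P-x\|\le\|P-y\|+\epsilon$. Therefore $\TV(x,P)\le\|x-P\|+2\,\TV(y,P)\le3\,\TV(y,P)+\epsilon$. \qed

\section{Technical lemmas}\label{app:lemmas}

\subsection{Proof of Lemma \ref{lem:div}}

For (i), integrate $\log(y/q)=\log(y/Q_\pi)+\log(Q_\pi/q)$ against $\pi(y)\,y$ and sum over $y$. Both sides are infinite if $Q_\pi$ is not absolutely continuous with respect to $q$.

The first claim in (ii) follows from $H^2\le\KL$. For the second, every atom satisfies $y\le Q_\pi/a$, so
\begin{equation*}
\KL(y\|Q_\pi)\le\int\frac{(y-Q_\pi)^2}{Q_\pi}=\int\big(\sqrt y-\sqrt{Q_\pi}\big)^2\big(1+\sqrt{y/Q_\pi}\big)^2\le\frac4aH^2(y,Q_\pi).
\end{equation*}
By convexity, $H^2(y,Q_\pi)\le\sum_{y'}\pi(y')H^2(y,y')$.

For (iii), two distinct atoms $y,y'$ give $I(\pi)\ge a\{H^2(y,Q_\pi)+H^2(y',Q_\pi)\}\ge ar^2/2$. \qed

\subsection{Proof of Lemma \ref{lem:clip}}

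For numbers $u,z\ge0$, define
\begin{equation}\label{eq:v}
v(u,z)=\sup_{\ell\le L}\big\{\ell u-(e^\ell-1)z\big\}=
\begin{cases}
u\log(u/z)-u+z,&u\le e^Lz,\\
Lu-(e^L-1)z,&u>e^Lz,
\end{cases}
\end{equation}
with $v(0,z)=z$. Let $V(p,q)=\int v(p,q)$. The function $v$ is convex and positively homogeneous, so $V$ does not depend on the dominating measure.

\paragraph{Proof of (i).}
Removing the constraint $\ell\le L$ shows that $V\le\KL$. The inequality $v(u,z)\ge(\sqrt u-\sqrt z)^2$ is standard for $u\le e^Lz$. It persists for larger $u$, where the left side has slope $L\ge1$ in $u$ and the right side has slope at most $1$.

Let $g(s)=v(s^2,1)$ for $s\in\R$. Its derivative $g'(s)=2s\min\{\log s^2,L\}$ is locally absolutely continuous, and $g''\le2L+4$ almost everywhere. Hence
\begin{equation*}
0\le g(s+h)\le g(s)+g'(s)h+(L+2)h^2\qquad\text{for all }h\in\R,
\end{equation*}
which forces $g'(s)^2\le4(L+2)g(s)$. Thus $\sqrt g$ is $\sqrt{L+2}$-Lipschitz. By homogeneity,
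\begin{equation*}
\sqrt{v(u',z)}\le\sqrt{v(u,z)}+\sqrt{L+2}\,\big|\sqrt{u'}-\sqrt u\big|
\end{equation*}
for $z>0$. The same holds for $z=0$, since $v(u,0)=Lu$. Minkowski's inequality gives the displayed claim in (i). Taking $p=q$ in it gives $V\le(L+2)H^2$.

\paragraph{Proof of (ii).}
Consider the nonnegative function
\begin{equation*}
\iota=\sum_y\pi(y)\,y\log\frac{y}{Q_\pi}=\sum_y\pi(y)\,y\log y-Q_\pi\log Q_\pi ,
\end{equation*}
whose integral is $I(\pi)$. For fixed $z\ge0$, the map $u\mapsto u\log u-v(u,z)$ is convex, because its derivative $1+\max\{\log z,\log u-L\}$ is nondecreasing. Jensen's inequality gives $\sum_y\pi(y)v(y,q)\le v(Q_\pi,q)+\iota$ at every point. Now integrate.

\paragraph{Proof of (iii).}
It suffices to show that $\sum_y\pi(y)v(y,q)\ge(1-\kappa)v(Q_\pi,q)+\iota$ at every point. Recall that $y\le Q_\pi/a$ for every atom $y$.

At a point where $Q_\pi\le ae^Lq$, all atoms fall in the first case of \eqref{eq:v}. There $v(u,q)$ differs from $u\log u$ by an affine function of $u$, so $\sum_y\pi(y)v(y,q)=v(Q_\pi,q)+\iota$.

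At a point where $Q_\pi>ae^Lq$, take $\ell=L-\log(1/a)$ in \eqref{eq:v}. This gives
\begin{equation*}
v(Q_\pi,q)\ge(\ell-1)Q_\pi=\kappa^{-1}Q_\pi\log(1/a)\ge\iota/\kappa .
\end{equation*}
By convexity, $\sum_y\pi(y)v(y,q)\ge v(Q_\pi,q)\ge(1-\kappa)v(Q_\pi,q)+\iota$. \qed

\subsection{Proof of Lemma \ref{lem:est}}

\paragraph{A single test.}
Let $q,q'$ be distributions with $H(Q,q)\le H(q,q')/10$, and let $\psi=(q'-q)/(q'+q)$. We claim that
\begin{equation}\label{eq:single}
\P\Big(\sum_{i=1}^n\psi(Z_i)\ge0\Big)\le\exp\{-nH^2(q,q')/60\}.
\end{equation}
On $(q+q')$-null sets we use only $|\psi|\le1$, so $Q$ may have a singular part. Put $\Delta=\int(q'-q)^2/(q'+q)\ge H^2(q,q')$. Then $\int\psi q=-\Delta/2$ and $\int\psi^2q\le\Delta$. Write $\sqrt Q=\sqrt q+e$, where $\int e^2\le\Delta/100$. The Cauchy--Schwarz and Minkowski inequalities give
\begin{equation*}
\int\psi\,Q\le-\frac\Delta2+\frac\Delta5+\frac{\Delta}{100}=-0.29\,\Delta,\qquad\int\psi^2Q\le1.21\,\Delta .
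\end{equation*}
Since $e^u\le1+u+u^2$ for $|u|\le1$, independence yields
\begin{equation*}
\E\exp\Big\{\frac1{10}\sum_i\psi(Z_i)\Big\}\le\exp\Big\{n\int\Big(\frac{\psi}{10}+\frac{\psi^2}{100}\Big)Q\Big\}\le e^{-0.0169\,n\Delta}.
\end{equation*}
This proves \eqref{eq:single}.

\paragraph{A good candidate.}
Round each nonzero entry of $w$ up or down to a multiple of $1/m$, keeping the sum equal to one. Call the result $\pi^\circ$. With $\epsilon=1/(m\alpha)\le\alpha\eta/200$, we have $(1-\epsilon)w\le\pi^\circ\le(1+\epsilon)w$. So $\pi^\circ$ is a candidate, and Lemma \ref{lem:div}(i) gives
\begin{equation*}
I(\pi^\circ)\le\sum_y\pi^\circ(y)\KL(y\|Q_w)\le(1+\eta)I(w).
\end{equation*}
Moreover $\pi^\circ=(1-\epsilon)w+\epsilon w'$ for an ensemble $w'$ supported on the atoms of $w$. Convexity and Lemma \ref{lem:div}(ii) give
\begin{equation}\label{eq:round}
H^2(Q_{\pi^\circ},Q_w)\le\epsilon I(w)/\alpha\le\eta I(w)/200 .
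\end{equation}
Define
\begin{equation*}
u_0=\alpha r^2/8,\qquad u_1=\max\big\{u_0,\ (1+\eta)I(w)+200\beta^2/\eta\big\}.
\end{equation*}
Then $I(\pi^\circ)\le u_1$, and $100H^2(Q,Q_{\pi^\circ})\le200\beta^2+\eta I(w)\le\eta u_1$.

\paragraph{Its score.}
Let $S^\circ=S(\pi^\circ)$ and $u\ge u_1$. If $S^\circ>u$, then $\pi^\circ$ is beaten by a candidate $\pi$ with
\begin{equation}\label{eq:far}
h_\pi^2:=H^2(Q_{\pi^\circ},Q_\pi)>\eta\{u+I(\pi)\}.
\end{equation}
By \eqref{eq:single}, each such $\pi$ beats $\pi^\circ$ with probability at most $e^{-nh_\pi^2/60}$.

Group the candidates that satisfy \eqref{eq:far} into the shells $2^j\eta u<h_\pi^2\le2^{j+1}\eta u$, for $j\ge0$. Fix an atom $x$ of $\pi^\circ$. By \eqref{eq:far}, $I(\pi^\circ)+I(\pi)\le h_\pi^2/\eta$. So Lemma \ref{lem:div}(ii) shows that every atom $y$ of a candidate in shell $j$ satisfies
\begin{equation*}
H^2(x,y)\le3\Big\{\frac2\alpha I(\pi^\circ)+h_\pi^2+\frac2\alpha I(\pi)\Big\}\le\frac{9h_\pi^2}{\alpha\eta}\le\frac{18\cdot2^ju}{\alpha}.
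\end{equation*}
A candidate has at most $2/\alpha$ atoms. By Assumption \ref{ass:code}, the number of candidates in shell $j$ is therefore at most
\begin{equation*}
\Big[(m+1)\exp\Big(\frac{18\cdot2^jDu}{\alpha r^2}\Big)\Big]^{2/\alpha}\le\exp\big(C'2^jDu/r^2\big).
\end{equation*}
Here $C'$ depends only on $(\alpha,\eta)$, because $Du/r^2\ge\alpha/8$. Put $\lambda=n\eta/120$. If $C_*$ is large enough, then $nr^2\ge C_*D$ implies $C'D/r^2\le\lambda$ and $\lambda u_0\ge1$. A union bound gives
\begin{equation*}
\P(S^\circ>u)\le\sum_{j\ge0}e^{-2^j\lambda u}\le2e^{-\lambda u}\qquad(u\ge u_1).
\end{equation*}
Since $(u+1/\lambda)e^{-\lambda u}$ is decreasing in $u\ge0$, integration yields
\begin{equation}\label{eq:tail}
\E\big[S^\circ\mathbf 1\{S^\circ>u_1\}\big]\le2(u_1+1/\lambda)e^{-\lambda u_1}\le4u_0e^{-\lambda u_0}\le r^2e^{-2c_*nr^2},
\end{equation}
where $c_*=\alpha\eta/1920$.

\paragraph{The selected candidate.}
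By minimality, $I(\hat\pi)\le S(\hat\pi)\le S^\circ$, and also $I(\pi^\circ)\le S^\circ$. One of $\hat\pi$ and $\pi^\circ$ beats the other. In either case \eqref{eq:score} gives $H^2(Q_{\hat\pi},Q_{\pi^\circ})\le2\eta S^\circ$. With \eqref{eq:round}, we obtain
\begin{equation}\label{eq:det}
I(\hat\pi)\le S^\circ,\qquad H^2(Q_{\hat\pi},Q_w)\le4\eta S^\circ+\eta I(w).
\end{equation}
Since $4\eta\le1$, it follows that $\xi\le\max\{0,\,S^\circ-(1+\eta)I(w)\}$. Thus $\xi\le S^\circ$ always, and $\xi\le u_0+200\beta^2/\eta$ on the event $\{S^\circ\le u_1\}$. Together with \eqref{eq:tail}, this proves the first claim, after enlarging $C_*$.

Now let $\beta=0$. By \eqref{eq:tail}, it suffices to show that $\xi=0$ on $\{S^\circ\le u_1\}$. If $w$ is not a point mass, then $I(w)\ge u_0$ by Lemma \ref{lem:div}(iii). So $u_1=(1+\eta)I(w)$, and $\xi=0$. If $w=\delta_x$, then $u_1=u_0$, and \eqref{eq:det} gives $I(\hat\pi)<\alpha r^2/4$. Since $\hat\pi$ is $(\alpha/2)$-thick, Lemma \ref{lem:div}(iii) shows that $\hat\pi=\delta_y$ for some $y$. By \eqref{eq:det} again, $H^2(y,x)\le4\eta u_0<r^2$. Hence $y=x$ and $\xi=0$. \qed

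\subsection{Proof of Lemma \ref{lem:move}}

We argue pointwise. Put $d=|\sqrt y-\sqrt{y'}|$ and $g=|\sqrt y-\sqrt q|$, and define $e\ge0$ by $e^2=(\sqrt x-\sqrt q)^2+(\sqrt{x'}-\sqrt q)^2$. Then
\begin{equation*}
ad\big(\sqrt y+\sqrt{y'}\big)\le|x-x'|\le\sqrt2\,e\,\big(2\sqrt q+\sqrt2\,e\big)\le3e\sqrt y+3eg+2e^2 .
\end{equation*}
If $ad\le6e$, then $d^2\le36e^2/a^2$. Otherwise $3e\sqrt y$ is at most half of the left side. Since $d\le\sqrt y+\sqrt{y'}$, we then get $ad^2\le6eg+4e^2$, and so $a\sqrt\kappa\,d^2\le7e^2+3\kappa g^2$. In both cases $\sqrt\kappa\,d^2\le36a^{-2}(e^2+\kappa g^2)$. Integrating completes the proof. \qed

\end{document}
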